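# Forward Completeness without Action–Reaction Symmetry: A Sharp Worst-Case Orientation Threshold for Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lane-free cruise controllers of Karafyllis, Theodosis and Papageorgiou for roads of variable width prevent collisions when any two vehicles react to each other with exactly opposite forces. We study how far this requirement can be relaxed if each vehicle multiplies these forces by its own positive gains. Let $\varphi$ be the bound on the orientation, let the inter-vehicle potentials be non-increasing, and let the vehicles be similar ellipses with metric weight $p$ and size ratio at most $\rho$. If $\rho(\rho+2)p\tan^2\varphi<1$, the closed-loop system is forward complete for all gains and any number of vehicles. If $\rho(\rho+2)p\tan^2\varphi>1$, then for every $\delta\in(0,1]$ there is an example with $O(1/\delta)$ vehicles and gains in $\{1,1+\delta\}$ that collides in finite time. This example uses individual corridors and specially constructed potentials, whose boundary terms need not be monotone. When the metric weights may vary between pairs, constant gains are safe for all admissible data exactly when they satisfy Kolmogorov's cycle condition.

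## 1. Introduction

A standard way to keep moving agents apart is to assign to each pair a potential that blows up at the safety distance. Safety then amounts to forward completeness on an open set, and is proved by estimating a total energy. The estimate rests on a cancellation: the two agents of a pair must apply equal and opposite forces.

This argument underlies the cruise controllers for lane-free traffic in [2], [3], [4] (see the survey [5]). In [1], Karafyllis, Theodosis and Papageorgiou extended it to roads of variable width by means of a relaxed Lyapunov-like condition. Their vehicles may have different sizes, corridors, speed set-points and boundary potentials. The two vehicles of a pair must, however, use exactly the same inter-vehicle potential (condition (3.15) in [1]).

Independently tuned vehicles will not meet this condition exactly. It is also violated on purpose in the simulation study [6], where the "nudging" exerted by vehicles behind may be weighted less than the repulsion from vehicles ahead. Some asymmetries are known to be removable by rescaling; see [7] for two-species particle systems and [8] for games between vehicles. Rescaling requires Kolmogorov's cycle condition [9], which generic gains violate as soon as there are three vehicles. We know of no safety guarantee or counterexample for the controllers of [1] beyond that case.

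This paper makes two contributions. The first is a Lyapunov-like condition for non-reciprocal interconnections (Theorem 1). It uses an energy whose weights are chosen separately for each hypothetical collision. The second is a description of the gain margin of the controllers in [1]:

- For similar ellipses and non-increasing inter-vehicle potentials, the margin is infinite below an explicit orientation threshold, even for position-dependent gains (Theorem 2). For equal discs the threshold is $30^\circ$.
- Above that threshold, no positive margin holds uniformly over the numbers of vehicles, corridors and potentials allowed in [1] (Theorem 3).
- If the metric weights may depend on the pair, Kolmogorov's condition is necessary and sufficient for constant gains to be safe for all data (Theorem 4). The counterexample needs three vehicles on one road, works for any non-increasing inter-vehicle potentials with a common safety distance, and collides from an open set.

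Theorem 2 depends on a feature specific to [1]. The speed-reduction function introduced there gives each vehicle a dissipation inequality in the frame of the road. In that frame all vehicles move forward, and below the threshold planarity prevents energy from circulating among touching vehicles.

Section 2 contains the Lyapunov-like condition and Section 3 the results on vehicles. Section 4 gives examples, Section 5 the remaining proofs, and Section 6 the conclusions.

**Notation.**

* $\mathbb R_+=[0,+\infty)$. The Euclidean norm is $|\cdot|$ and the scalar product is $a\cdot b$.
* A *path* in a directed graph follows the arcs and has distinct vertices. A *cycle* is a closed path with at least three distinct vertices.
* A *solution* is a maximal solution. A system is *forward complete* if all its solutions exist for all $t\ge0$.

## 2. A Lyapunov-like Condition for Non-Reciprocal Interconnections

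Consider $n$ subsystems with energies $H_i$, joined by links that store energies $V_{ij}$. Subsystem $i$ delivers the power $P_{ij}$ to the link $\{i,j\}$, but its own energy changes at the rate $-\kappa_{ij}P_{ij}$. A set $A$ of arcs $(i,j)$, $i\ne j$, records where $P_{ij}$ can be positive. We write $i\sim j$ if $(i,j)\in A$ or $(j,i)\in A$.

**Theorem 1:** *Let $0<T<+\infty$ and $H_1,\dots,H_n\in C^1([0,T);\mathbb R_+)$. For $i\sim j$, let $V_{ij}=V_{ji}\in C^1([0,T);\mathbb R_+)$, let $P_{ij}$ be continuous, and let $\kappa_{ij}:[0,T]\to(0,+\infty)$ be Lipschitz. Suppose that, for some constant $c$,*

$$\dot H_i\le c-\sum_{j\sim i}\kappa_{ij}P_{ij},\qquad \dot V_{ij}=P_{ij}+P_{ji},\tag{2.1}$$

$$P_{ij}\le0\quad\text{if } i\sim j\text{ and }(i,j)\notin A.\tag{2.2}$$

*Suppose also that, for every cycle $\mathcal C$ of $A$ and every $t$,*

$$\prod_{(i,j)\in\mathcal C}\frac{\kappa_{ij}(t)}{\kappa_{ji}(t)}\ge1.\tag{2.3}$$

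*Then all $H_i$ and $V_{ij}$ are bounded on $[0,T)$.*

**Discussion of Theorem 1:** (i) If $A$ has no cycles, the gains are unrestricted. Pairs of opposite arcs are allowed.

(ii) Weighted sums of storage functions are classical [10], as is the construction of weights from shortest paths [11]. Our weights vary in time, which leads to an inequality of the relaxed type used in [1], [12].

**Proof of Theorem 1:** Give the arc $(i,j)$ the value $\kappa_{ij}/\kappa_{ji}$, and give a path the product of the values of its arcs. Let $\ell_j(t)$ be the least value of a path ending at $j$, where a path without arcs has value 1. Each $\ell_j$ is positive and Lipschitz on $[0,T]$.

Append an arc $(i,j)$ to a minimizing path ending at $i$. The result is a path ending at $j$, possibly followed by a cycle or by two opposite arcs. The latter part has value at least 1, so

$$\ell_j\kappa_{ji}\le\ell_i\kappa_{ij}\quad\text{for }(i,j)\in A.\tag{2.4}$$

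Put $m_{ij}=\max(\ell_i\kappa_{ij},\ell_j\kappa_{ji})$ and $W=\sum_i\ell_iH_i+\sum_{i<j,\ i\sim j}m_{ij}V_{ij}$. By (2.1), there is a constant $C$ such that, almost everywhere,

$$\dot W\le CW+C+\sum_i\sum_{j\sim i}(m_{ij}-\ell_i\kappa_{ij})P_{ij}.$$

The terms with $(i,j)\in A$ vanish by (2.4), and the others are non-positive by (2.2). Gronwall's inequality bounds $W$, and the weights are bounded away from zero. ◁

## 3. Cruise Controllers with Unequal Interaction Gains

We use the setting of [1]. After a feedback transformation of the steering angle, the vehicles obey

$$\dot x_i=v_i\cos\theta_i,\quad\dot y_i=v_i\sin\theta_i,\quad\dot\theta_i=u_i,\quad\dot v_i=F_i,\qquad i=1,\dots,n.\tag{3.1}$$

Their distances are $d_{ij}=\sqrt{(x_i-x_j)^2+p_{ij}(y_i-y_j)^2}$. The following data are called *admissible*.

- Positive constants $p_{ij}=p_{ji}$, $L_{ij}=L_{ji}$, $\lambda>\max L_{ij}$, $\mu_1$, $\mu_2$, $R$, $v_i^*$, $v_{\max}$, and an angle $\varphi\in(0,\pi/2)$ with $\cos\varphi>\max(1/3,\max_iv_i^*/v_{\max})$.
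- Bounded $C^2$ corridor boundaries $\alpha_i,\beta_i$ with bounded second derivatives, $\inf(\beta_i-\alpha_i)>0$, and $\sup|\alpha_i'|,\ \sup|\beta_i'|<\tan\varphi$.
- $C^2$ potentials $V_{ij}=V_{ji}:(L_{ij},+\infty)\to\mathbb R_+$ that tend to $+\infty$ at $L_{ij}$ and vanish on $[\lambda,+\infty)$.
- $C^2$ potentials $U_i:(-1,1)\to\mathbb R_+$ that vanish at 0 and tend to $+\infty$ at $\pm1$.
- A non-increasing $C^2$ function $b:\mathbb R\to(0,1]$, equal to 1 on $(-\infty,\varepsilon_0]$ for some $\varepsilon_0>0$, with $xb(x)$, $b'$ and $b''$ bounded on $\mathbb R_+$.

The state space $\Omega\subset\mathbb R^{4n}$ is given by

$$\alpha_i(x_i)<y_i<\beta_i(x_i),\qquad|\theta_i|<\varphi,\qquad0<v_i<v_{\max},\qquad d_{ij}>L_{ij}.$$

The only new ingredients are the *gains* $\kappa_{ij}$. Each is a positive $C^2$ function of $(x_j-x_i,y_j-y_i)\in\mathbb R^2$, and no relation between $\kappa_{ij}$ and $\kappa_{ji}$ is assumed. Set

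$$\Phi_i=\sum_{j\ne i}\kappa_{ij}V_{ij}'(d_{ij})\frac{x_i-x_j}{d_{ij}},\qquad\Xi_i=\sum_{j\ne i}\kappa_{ij}\,p_{ij}V_{ij}'(d_{ij})\frac{y_i-y_j}{d_{ij}}.\tag{3.2}$$

With the boundaries evaluated at $x_i$, define

$$g_i=\frac{(\beta_i-y_i)\alpha_i'+(y_i-\alpha_i)\beta_i'}{\beta_i-\alpha_i},\qquad s_i=\frac{2y_i-\alpha_i-\beta_i}{\beta_i-\alpha_i},\qquad\sigma_i=\sin\theta_i-g_i\cos\theta_i,$$

$$z_i=\Phi_i+g_i\Xi_i,\qquad f_i=v_i^*b(z_i),\qquad e_i=v_i\cos\theta_i-f_i.$$

The cruise controller is

$$u_i=\frac{2(\cos\theta_i-\cos\varphi)^2}{Rh_i}\left(-\mu_2v_i^2\sigma_i+\frac{R\dot g_i\cos\theta_i}{\cos\theta_i-\cos\varphi}-\frac{2v_iU_i'(s_i)}{\beta_i-\alpha_i}-v_i\Xi_i\right),\tag{3.3}$$

$$F_i=\frac1{q_i}\left(-\mu_1e_i+\frac{\dot f_i+v_iu_i\sin\theta_i}{v_i(v_{\max}-v_i)}-z_i\right),\tag{3.4}$$

where

$$h_i=1+(\cos\theta_i-2\cos\varphi)(\cos\theta_i+g_i\sin\theta_i),\qquad q_i=\frac{v_{\max}v_i\cos\theta_i+f_iv_{\max}-2f_iv_i}{2v_i^2(v_{\max}-v_i)^2}.$$

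On $\Omega$ we have $h_i>0$ by Lemma 1 of [1], and $q_i>0$ because $v_{\max}\cos\theta_i>f_i$.

The derivatives $\dot f_i$ and $\dot g_i$ along (3.1) are functions of the state, written $Z_i$ and $v_ia_i$ in [1]. (Formula (3.31) for $a_i$ there appears to have a misplaced bracket. We use the derivative as computed in Section 5 of [1].)

For $\kappa_{ij}\equiv1$ this is the controller of [1], and Theorem 2 of [1] states that the closed-loop system is forward complete. We say that a solution *collides* at a finite time $T$ if $d_{ij}(t)\to L_{ij}$ as $t\to T$ for some pair.

The vehicles are *similar ellipses with size ratio at most* $\rho\ge1$ if there are positive $p,r_1,\dots,r_n$ with

$$p_{ij}=p,\qquad L_{ij}=r_i+r_j,\qquad r_i\le\rho\,r_j\qquad\text{for all }i\ne j.\tag{3.5}$$

**Theorem 2:** *Consider admissible data that satisfy (3.5), with all $V_{ij}$ non-increasing. If*

$$\rho(\rho+2)\,p\tan^2\varphi<1,\tag{3.6}$$

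*then the system (3.1)–(3.4) is forward complete on $\Omega$ for every choice of gains.*

**Discussion of Theorem 2:** The number of vehicles, corridors, set-points and boundary potentials are as general as in [1]. Thus, under (3.6), the safety conclusions of [1] survive gain mismatches of any size. For vehicles of equal size the condition is $3p\tan^2\varphi<1$. No convergence of the speeds is asserted.

The constant 1 in (3.6) cannot be increased, even for gains arbitrarily close to one.

**Theorem 3:** *Let $p,r>0$, $\rho\ge1$ and $\lambda>2\rho r$. Fix admissible $\varphi,v_{\max},\mu_1,\mu_2,R,b$ and a common set-point $v^*$, and suppose that*

$$\rho(\rho+2)\,p\tan^2\varphi>1.\tag{3.7}$$

*There is a constant $C$ such that, for every $\delta\in(0,1]$, one can choose*

- *$n\le C/\delta$ vehicles satisfying (3.5) with $r_i\in\{r,\rho r\}$,*
- *constant gains $\kappa_{ij}\in\{1,1+\delta\}$, and*
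- *admissible constant-width corridors and admissible potentials $U_i,V_{ij}$, with $V_{ij}$ non-increasing,*

*for which a solution of (3.1)–(3.4) collides at a finite time $T$. Moreover, $v_i(t)\to v_{\max}$ as $t\to T$ for all $i$.*

**Discussion of Theorem 3:** (i) If the gains $1+\delta$ are reset to 1, the same data give a forward complete system, by [1].

(ii) The vehicles form a rhombus and zigzag almost in parallel. Energy climbs the rear half of the rhombus while they head left, and descends the front half while they head right. It is amplified at every vehicle.

(iii) This is a worst-case statement over the data allowed in [1]. The potentials are built along the colliding trajectory, and the $U_i$ need not be monotone near the boundary.

Without (3.5), a counterexample needs neither special potentials nor a large $\varphi$.

**Theorem 4:** *Let the gains be constant, and consider the condition*

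$$\kappa_{ij}\kappa_{jk}\kappa_{ki}=\kappa_{ji}\kappa_{kj}\kappa_{ik}\quad\text{for all distinct }i,j,k.\tag{3.8}$$

*(a) If (3.8) holds, then (3.1)–(3.4) is forward complete for all admissible data.*

*(b) Suppose that (3.8) fails. Fix all admissible data except the $p_{ij}$ and the corridors, with $L_{ij}=L$ for all pairs and all $V_{ij}$ non-increasing. Then there are weights $p_{ij}$, an admissible road common to all vehicles, and a non-empty open subset of $\Omega$ from which every solution collides in finite time.*

**Discussion of Theorem 4:** In part (b), three vehicles form a trap from which no steering can escape. The gains ensure that at least one of them always has $z_i\le0$, so they never all reduce their reference speeds $f_i$ at once.

## 4. Illustrative Examples

### 4.1. The parameters used in [1]

The simulations in [1] have vehicles of equal size, $\varphi=0.45$, and a non-increasing potential proportional to $(\lambda-d)^3/(d-L)$ on $(L,\lambda]$.

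For $p=1$, used in the first scenario, $3p\tan^2\varphi\approx0.70$, so all gains are safe. For $p=4.25$, used in the others, $3p\tan^2\varphi\approx2.98$, and (3.6) would require $\varphi$ below about $0.273$. Theorem 3 does not say that the particular potentials of those simulations can collide.

### 4.2. Attenuated nudging

Let $\kappa_{ij}=\kappa(x_j-x_i)$, where the smooth function $\kappa$ increases from a small positive value for vehicles behind to 1 for vehicles ahead. This is a smooth analogue of the weighting in [6], with equal longitudinal and lateral weights. Under the assumptions of Theorem 2 it is collision-free, however weak the nudging.

## 5. Proofs

We split the function $H$ of [1] among the vehicles. Let

$$E_i=\frac{e_i^2}{2v_i(v_{\max}-v_i)},\qquad G_i=\frac{R\sigma_i^2}{2(\cos\theta_i-\cos\varphi)},\qquad H_i=E_i+G_i+U_i(s_i),$$

$$P_{ij}=\frac{V_{ij}'(d_{ij})}{d_{ij}}\big((x_i-x_j)\dot x_i+p_{ij}(y_i-y_j)\dot y_i\big),\qquad M=v_{\max}\sup_{x\ge0}xb(x).$$

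The first lemma is the energy computation of [1], carried out for one vehicle.

**Lemma 1:** *Every solution satisfies*

$$\dot E_i=-\mu_1e_i^2-e_iz_i,\qquad\frac d{dt}\big(G_i+U_i(s_i)\big)=-\mu_2v_i^2\sigma_i^2-v_i\sigma_i\Xi_i,\tag{5.1}$$

$$\dot H_i\le M-\sum_{j\ne i}\kappa_{ij}P_{ij},\qquad\frac d{dt}V_{ij}(d_{ij})=P_{ij}+P_{ji}.\tag{5.2}$$

*Conversely, a $C^1$ curve in $\Omega$ that satisfies the first two equations of (3.1), the identities (5.1), and $e_i\sigma_i\ne0$ for all $i$, solves (3.1)–(3.4).*

**Proof of Lemma 1:** The first two equations of (3.1) give $\dot s_i=2v_i\sigma_i/(\beta_i-\alpha_i)$. Differentiation yields

$$\dot E_i=e_i\left(q_i\dot v_i-\frac{\dot f_i+v_i\dot\theta_i\sin\theta_i}{v_i(v_{\max}-v_i)}\right),\qquad\dot G_i=\sigma_i\left(\frac{Rh_i\dot\theta_i}{2(\cos\theta_i-\cos\varphi)^2}-\frac{R\dot g_i\cos\theta_i}{\cos\theta_i-\cos\varphi}\right).$$

Hence (3.3), (3.4) imply (5.1), and are equivalent to it when $e_i\sigma_i\ne0$. The inequality in (5.2) follows from $e_iz_i+v_i\sigma_i\Xi_i=\dot x_i\Phi_i+\dot y_i\Xi_i-f_iz_i$ and $f_iz_i\le M$. The identity in (5.2) is the chain rule. □

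**Lemma 2:** *A solution whose maximal existence time $T$ is finite collides at $T$.*

**Proof of Lemma 2:** Speeds are bounded, so all positions have limits at $T$. Suppose that no pair collides. Then $P_{ij}$ and $z_i$ are bounded. Consequently $H_i$ is bounded by (5.2), and $f_i$ is bounded away from zero.

The bound on $U_i$ keeps $s_i$ away from $\pm1$. The bound on $G_i$ keeps $\theta_i$ away from $\pm\varphi$, since $\sup|g_i|<\tan\varphi$. The bound on $E_i$ keeps $v_i$ away from 0 and $v_{\max}$, since $0<\inf f_i\le f_i\le v_i^*<v_{\max}\cos\varphi$. The solution therefore stays in a compact subset of $\Omega$, contradicting maximality. □

Under (3.5) we use the coordinates $Q_i=(x_i,\sqrt p\,y_i)$. Then $d_{ij}=|Q_i-Q_j|$, and vehicle $i$ is a disc of radius $r_i$. The next lemma is in the spirit of the acyclicity of blocking relations between planar convex sets [13].

**Lemma 3:** *Consider discs with centres $Q_i$, disjoint interiors and radii satisfying $r_i\le\rho r_j$. Let $\tilde\varphi\in(0,\pi/2)$ with $\sin\tilde\varphi<1/(1+\rho)$. Draw an arc $(i,j)$ if discs $i,j$ touch and $Q_j-Q_i$ makes an angle at most $\pi/2+\tilde\varphi$ with $(1,0)$. This graph has no cycles.*

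**Proof of Lemma 3:** The segment joining the centres of two touching discs consists of two radii, and the point of contact lies in no third disc. Distinct such segments therefore meet only at centres, so a cycle is a simple polygon. After a reflection in the first axis, we may assume that it runs clockwise.

Let $Q_i$ be the leftmost of its lowest vertices, with predecessor $Q_j$ and successor $Q_k$. The polar angles $\gamma_1$ of $Q_j-Q_i$ and $\gamma_2$ of $Q_k-Q_i$ satisfy $0\le\gamma_1<\gamma_2<\pi$. The arc $(j,i)$ gives $\gamma_1\ge\pi/2-\tilde\varphi$, and the arc $(i,k)$ gives $\gamma_2\le\pi/2+\tilde\varphi$. Thus $\gamma_2-\gamma_1\le2\tilde\varphi$, and the cosine rule gives

$$(r_j+r_k)^2\le|Q_j-Q_k|^2\le(r_j-r_k)^2+4(r_i+r_j)(r_i+r_k)\sin^2\tilde\varphi.$$

Hence $\sin^2\tilde\varphi\ge\frac{r_j}{r_i+r_j}\cdot\frac{r_k}{r_i+r_k}\ge(1+\rho)^{-2}$, a contradiction. □

**Proof of Theorem 2:** Suppose that a solution has a finite maximal existence time $T$. Let $A$ consist of the ordered pairs $(i,j)$ that collide at $T$ and whose limit positions satisfy

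$$x_j-x_i+p\,|y_j-y_i|\tan\varphi\ge0.\tag{5.3}$$

Each colliding pair contributes at least one arc, so $A\ne\emptyset$ by Lemma 2.

Put $\tilde\varphi=\arctan(\sqrt p\tan\varphi)$. Then (3.6) means $\sin\tilde\varphi<1/(1+\rho)$, and (5.3) is the angle condition of Lemma 3. Hence $A$ has no cycles.

Suppose that $i,j$ collide and $(i,j)\notin A$. For $t$ near $T$, the left side of (5.3) is negative. Since $|\dot y_i|\le\dot x_i\tan\varphi$ and $V_{ij}'\le0$, this gives $P_{ij}\le0$.

For non-colliding pairs, $\kappa_{ij}P_{ij}$ is bounded and can be absorbed in the constant of (2.1). The gains are Lipschitz functions of time on $[0,T]$. By (5.2), Theorem 1 applies on some interval $[t_0,T)$. It bounds $V_{ij}(d_{ij})$ for every colliding pair, which is impossible. □

**Proof of Theorem 3:** We prescribe orientations and forces as functions of time, and then construct potentials that produce them.

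*Step 1: The final configuration.* Let $\psi_0=\arcsin(1/(1+\rho))\le\pi/6$. Condition (3.7) says that $\tan\psi_0<\sqrt p\tan\varphi$. Choose $\psi\in(\psi_0,\pi/4)$ and $\vartheta\in(0,\varphi)$ with

$$\tan\psi<m:=\sqrt p\tan\vartheta<1,\qquad\tan\vartheta\notin\{\sqrt p,\ \sqrt p\cot\psi\}.\tag{5.4}$$

Put

$$K=\frac1{m\cos\psi-\sin\psi},\qquad\eta=\frac{v_{\max}\cos\varphi-v^*}2,\qquad k=\left\lceil\max\left(2,\rho,\frac{8Kv_{\max}}{\eta\delta}\right)\right\rceil,$$

and $n=4k+2$. Then $n\le C/\delta$.

Vehicles $1,\dots,4k$ form a ring, in which index 0 means $4k$. Vehicles $2k$ and $4k$ have radius $\rho r$, and all others have radius $r$. Set $Q_0^*=0$ and $Q_j^*=Q_{j-1}^*+(r_{j-1}+r_j)\nu_j$, where on the four consecutive blocks of $k$ indices $\nu_j$ equals

$$(-\sin\psi,\cos\psi),\quad(\sin\psi,\cos\psi),\quad(\sin\psi,-\cos\psi),\quad(-\sin\psi,-\cos\psi).$$

This is a rhombus with bottom vertex $Q_{4k}^*$ and top vertex $Q_{2k}^*$. Attach the last two vehicles at

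$$Q_{4k+1}^*=Q_{2k}^*+\frac{(\rho+1)r}{\sqrt2}(1,1),\qquad Q_{4k+2}^*=Q_{4k}^*+\frac{(\rho+1)r}{\sqrt2}(1,-1).$$

Call the $4k$ consecutive pairs of the ring and these two attachments *links*. Linked discs touch. All other pairs of discs are disjoint, for the following reasons.

- Since $(\rho+1)\sin\psi>1$, discs $1,\dots,2k-1$ and discs $2k+1,\dots,4k-1$ lie in opposite open half-planes.
- Two unlinked discs in $\{0,\dots,2k\}$ either lie on one side of the rhombus, with a disc between them, or subtend the obtuse angle $\pi-2\psi$ at $Q_k^*$. In the second case their distance exceeds both distances to $Q_k^*$. The larger of these is at least the sum of their radii (for the pair $0,2k$, use $k\ge\rho$). The other half is symmetric.
- Disc $4k+1$ and any ring disc $j\ne2k$ subtend an obtuse angle at $Q_{2k}^*$, so their distance exceeds $|Q_j^*-Q_{2k}^*|\ge r_j+r$. The same argument applies to $4k+2$. The two attached discs are farther apart than $Q_{2k}^*$ and $Q_{4k}^*$.

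Set $\kappa_{j,j-1}=1+\delta$ for $j=1,\dots,4k$, and let all other gains be 1. Assign the sign $\varsigma_i=+1$ to vehicles $1,\dots,2k$ and $4k+2$, and $\varsigma_i=-1$ to the others.

*Step 2: A sequence of impulses that creates energy.* A *stroke* consists of a mode, $+$ or $-$, and impulses $I_{ij}=I_{ji}\ge0$ on the links. Its resultant on vehicle $i$ is

$$J_i(Q)=\sum_j\kappa_{ij}I_{ij}\frac{Q_i-Q_j}{|Q_i-Q_j|}.$$

Write $J_i=J_i(Q^*)$, let $J_{i,2}$ be its second component, and put $\Lambda(x)=\min(\eta x,v_{\max}x)$. We construct six strokes such that, for every $i$,

$$A_i:=\sum_{\text{all strokes}}\Lambda\big(J_i\cdot(1,\varsigma_im)\big)>0,\qquad B_i:=\sum_{\text{strokes of mode }-\varsigma_i}(-\varsigma_iJ_{i,2})>0.\tag{5.5}$$

The first inequality will make $E_i$ grow, and the second will make $U_i$ grow.

Let $\gamma=1+\delta/2$ and $\xi>0$. Impulses not listed are zero.

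| Stroke | Mode | Impulses |
|---|---|---|
| 1 | $+$ | $I_{j-1,j}=\gamma^{j-1}/(\nu_j\cdot(1,m))$ for $1\le j\le2k$ |
| 2 | $-$ | $I_{j-1,j}=\gamma^{j-2k-1}/(\nu_j\cdot(1,-m))$ for $2k<j\le4k$ |
| 3 | $+$ | $2K$ on both attachments |
| 4 | $-$ | $2K$ on both attachments |
| 5 | $-$ | $I_{j-1,j}=3^j\xi$ for $1\le j\le2k$ |
| 6 | $+$ | $I_{j-1,j}=3^j\xi$ for $2k<j\le4k$ |

The denominators are at least $1/K$. Consider first only strokes 1–4.

For $1\le j<2k$, only stroke 1 acts. It gives

$$J_j\cdot(1,m)=(1+\delta)\gamma^{j-1}-\gamma^j>0,$$

so $A_j>0$ and $B_j=0$. Stroke 2 gives the same conclusion for $2k<j<4k$.

For vehicle $2k$, stroke 1 gives $J_{2k}\cdot(1,m)=(1+\delta)\gamma^{2k-1}\ge\gamma^{2k}>k\delta$. The resultants of strokes 2, 3, 4 have norms at most $K$, $2K$, $2K$. Therefore

$$A_{2k}\ge\eta k\delta-5\sqrt2Kv_{\max}>0.$$

Strokes 2 and 4 give $B_{2k}\ge-K+\sqrt2K>0$. Vehicle $4k$ satisfies the same estimates with the modes exchanged.

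For the attached vehicles, strokes 3 and 4 give $J_i=\sqrt2K(1,-\varsigma_i)$. Both inequalities in (5.5) hold because $m<1$.

Now add strokes 5 and 6. They contribute $3^j\xi(2-\delta)\cos\psi>0$ to $B_j$ for each ring vehicle $j\ne2k,4k$. For small $\xi$ they preserve the strict inequalities already obtained. This proves (5.5).

*Step 3: Orientations that shorten all links.* Let $D(\theta)=(\cos\theta,\sqrt p\sin\theta)$, so that $\dot Q_i=v_iD(\theta_i)$. For small $\varepsilon>0$ define the constants

$$\theta_i^\pm=\pm\vartheta-\varepsilon D'(\pm\vartheta)\cdot Q_i^*,\qquad\vartheta_\varepsilon=\varepsilon+\max_{i,\pm}|\theta_i^\pm|<\varphi,\qquad g_i=\varsigma_i\tan\vartheta_\varepsilon.$$

By (5.4), $D'(\pm\vartheta)$ is orthogonal to no link. Hence every link satisfies

$$(Q_i^*-Q_j^*)\cdot\big(D(\theta_i^\pm)-D(\theta_j^\pm)\big)=-\varepsilon\big(D'(\pm\vartheta)\cdot(Q_i^*-Q_j^*)\big)^2+O(\varepsilon^2)<0.$$

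For stroke $l$, with mode $\pm$ and resultants $J_i^l$, put

$$\mathcal A_i^l=\Lambda\big(J_i^l(Q)\cdot(1,\sqrt p\,g_i)\big),\qquad\mathcal B_i^l=\sqrt p\,v_i(\sin\theta_i^\pm-g_i\cos\theta_i^\pm)J_{i,2}^l(Q).$$

As $(\varepsilon,Q,v_i)\to(0,Q^*,v_{\max})$, each of these quantities converges. The limits sum over $l$ to $A_i$ and $2mv_{\max}B_i\cos\vartheta$, respectively.

We can therefore fix $\varepsilon$, and then $\zeta\in(0,\eta)$ and $c>0$, so that the following hold on the set

$$\mathcal N=\{|Q_i-Q_i^*|\le\zeta,\ \ v_{\max}-\zeta\le v_i\le v_{\max}\ \text{ for all }i\}.$$

- **(P1)** $\sum_l\inf_{\mathcal N}\mathcal A_i^l\ge c$ and $\sum_l\inf_{\mathcal N}\mathcal B_i^l\ge c$ for all $i$.
- **(P2)** Every link has $0<d_{ij}<\lambda$. It has $\dot d_{ij}\le-c$ if all orientations are $\theta_i^+$, or if all are $\theta_i^-$.
- **(P3)** Every other pair has $d_{ij}\ge L_{ij}+c$.

Since $\zeta<\eta$, we also have $\eta\le e_i\le v_{\max}$ on $\mathcal N$.

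*Step 4: The trajectory.* Let $C_0=v_{\max}\max(1,\sqrt p)$, which bounds $|\dot Q_i|$. Choose $\omega,T>0$ with

$$\omega<\min\left(\frac1{16},\frac c{128C_0}\right),\qquad2C_0T\le\zeta,\qquad v_{\max}(1+\tan\varphi)T<\frac12.$$

Introduce the time $\tau\ge0$ by $t=T(1-2^{-\tau})$. For integers $l\ge0$, call the $\tau$-intervals $[\frac l2-\omega,\frac l2+\omega]$ *windows*, and the intervals $[\frac l2+\frac18,\frac l2+\frac38]$ *cores*.

Prescribe $\theta_i$ as a smooth 1-periodic function of $\tau$ with values between $\theta_i^-$ and $\theta_i^+$. Let it equal $\theta_i^+$ on $[\omega,\frac12-\omega]$ and $\theta_i^-$ on $[\frac12+\omega,1-\omega]$.

Choose smooth, non-negative, 1-periodic functions $\chi_1,\dots,\chi_6$ with disjoint supports and integral 1 over a period. Let $\chi_l$ be supported in the interiors of the cores whose orientations match the mode of stroke $l$. Set

$$N_{ij}(t)=\dot\tau\sum_l\chi_l(\tau)I_{ij}^l,\qquad\Big(\Phi_i,\frac{\Xi_i}{\sqrt p}\Big)=-\dot\tau\sum_l\chi_l(\tau)J_i^l(Q).\tag{5.6}$$

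These are the forces (3.2) that result if $V_{ij}'(d_{ij})=-N_{ij}$ on links and $V_{ij}'(d_{ij})=0$ otherwise.

Define $z_i,f_i,e_i,\sigma_i$ as in Section 3, using (5.6) and the constants $g_i$. Consider the system

$$\dot Q_i=v_iD(\theta_i),\qquad\dot E_i=-\mu_1e_i^2-e_iz_i\tag{5.7}$$

in the unknowns $Q_i$ and $E_i>0$, where $v_i$ is determined by

$$\frac{v_i\cos\theta_i-f_i}{\sqrt{v_i(v_{\max}-v_i)}}=\sqrt{2E_i}.$$

The left side has $v_i$-derivative $q_i\sqrt{v_i(v_{\max}-v_i)}>0$ and maps $(0,v_{\max})$ onto $\mathbb R$. So $v_i$ is well defined, and (5.7) has a $C^2$ right-hand side. Moreover, $0<e_i\le v_i$ gives

$$v_{\max}-v_i\le\frac{v_{\max}}{1+2E_i}.\tag{5.8}$$

Take $|Q_i(0)-Q_i^*|\le C_0T$ and $E_i(0)=E_0$ for all $i$. While all $E_i\ge v_{\max}/\zeta$, the state stays in $\mathcal N$. During this time $\dot E_i\ge-\mu_1v_{\max}^2+\dot\tau\sum_l\chi_l\mathcal A_i^l$, so (P1) gives

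$$E_i(t)\ge E_0-C_1+c\lfloor\tau\rfloor,$$

with $C_1$ independent of these initial values. Fix $E_0>C_1+v_{\max}/\zeta$. Then the solution exists on $[0,T)$ and remains in $\mathcal N$. Also $E_i\to+\infty$, so $v_i\to v_{\max}$ by (5.8).

The limit $Q(T)$ exists. It depends continuously on $Q(0)$, because $|Q_i(T)-Q_i(t)|\le C_0(T-t)$. The map

$$Q(0)\mapsto Q^*-\big(Q(T)-Q(0)\big)$$

sends the product of the discs $|Q_i-Q_i^*|\le C_0T$ into itself. Brouwer's theorem provides a trajectory with $Q(T)=Q^*$, which we now fix.

*Step 5: The inter-vehicle potentials.* Fix a link and write $d(t)$ for its length. We claim that

$$d(t_1)>d(t_2)\quad\text{if }t_1<t_2\text{ and at least one of them lies in a core}.\tag{5.9}$$

Consider a window that meets $[t_1,t_2]$. Take the adjacent $\tau$-interval of length $1/16$ on the side of the endpoint that lies in a core. This interval is contained in $[t_1,t_2]$, and $\dot d\le-c$ on it. Its duration in $t$ is at least $1/(64\omega)$ times that of the window, since $dt/d\tau$ varies by a factor of at most 2 over a unit interval.

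On the window $\dot d\le2C_0<c/(64\omega)$, so the decrease outweighs any increase. These adjacent intervals are disjoint, and $\dot d\le-c$ everywhere outside the windows. This proves (5.9).

Since $d(t)\to L_{ij}$, it follows that $d(t)>L_{ij}$ for all $t<T$. The images of the cores under $d$ are disjoint compact intervals that accumulate only at $L_{ij}$, and each of their points is attained exactly once.

Define $\tilde N(d(t))=N_{ij}(t)$ on these intervals and $\tilde N=0$ elsewhere. Set

$$V_{ij}(d)=\int_d^\infty\tilde N(x)\,dx.$$

This function is non-increasing and vanishes on $[\lambda,+\infty)$. It is $C^3$, because $d$ is $C^3$, $\dot d<0$ on the cores, and $N_{ij}$ vanishes near their endpoints. By construction, $V_{ij}'(d(t))=-N_{ij}(t)$ for all $t$. Every link carries a positive impulse in some stroke, so

$$V_{ij}(d(t))\ge c\int_0^tN_{ij}\,dt'\to+\infty.$$

Thus $V_{ij}$ is admissible.

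For the other pairs, take smooth non-increasing admissible potentials that vanish for $d\ge L_{ij}+c$. By (P3), the forces (3.2) coincide with (5.6) along the trajectory.

*Step 6: The corridors and boundary potentials.* Write $Q_i^*=(x_i^*,\sqrt p\,y_i^*)$. Since $|g_i|<\tan\varphi$, there are smooth admissible boundaries with $\beta_i=\alpha_i+2$ and

$$\alpha_i(x)=y_i^*+\varsigma_i-1+g_i(x-x_i^*)\quad\text{for }|x-x_i^*|\le\zeta.$$

Along the trajectory, the function $g_i$ of Section 3 then equals our constant $g_i$. As $|\tan\theta_i|<|g_i|$, the derivative $\dot s_i=v_i\sigma_i$ has the strict sign $-\varsigma_i$. Thus $s_i(t)$ tends monotonically to $-\varsigma_i$, and $\frac12<|s_i(t)|<1$ by the choice of $T$.

On the range of $s_i$, define $U_i$ by

$$U_i(s_i(t))=C_2-G_i(t)-\int_0^t\big(\mu_2v_i^2\sigma_i^2+v_i\sigma_i\Xi_i\big)\,dt'.$$

The functions $G_i$ and $v_i\sigma_i$ are bounded, and $-v_i\sigma_i\Xi_i=\dot\tau\sum_l\chi_l\mathcal B_i^l$. By (P1), for large $C_2$ the right side is at least $1+c\lfloor\tau\rfloor$. So $U_i$ is positive and $C^3$ on this range, and tends to $+\infty$ at $-\varsigma_i$. Extend it to an admissible $C^3$ function on $(-1,1)$.

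The trajectory now lies in $\Omega$, satisfies (5.1), and has $e_i\sigma_i\ne0$. By Lemma 1 it solves (3.1)–(3.4). All linked pairs collide at $T$. □

**Proof of Theorem 4:** (a) Put $\pi_1=1$ and $\pi_j=\kappa_{1j}/\kappa_{j1}$ for $j>1$. Condition (3.8) gives $\kappa_{ij}/\kappa_{ji}=\pi_j/\pi_i$. Let $A$ contain all ordered pairs. Then (2.2) is vacuous and (2.3) holds with equality. Theorem 1 and Lemmas 1 and 2 give forward completeness.

(b) Relabel the vehicles so that

$$\kappa_{21}\kappa_{32}\kappa_{13}>\kappa_{12}\kappa_{23}\kappa_{31}.\tag{5.10}$$

Fix $0<g<\min(1,\tan\varphi)$ and put $a=gL/2$. For small $\gamma,\varepsilon\ge0$, let the reference positions of vehicles 1, 2, 3 be

$$(a,-L),\qquad(-\varepsilon,0),\qquad(-a,L).$$

Choose

$$p_{12}=1-\frac{(a+\varepsilon)^2}{L^2},\qquad p_{23}=1-\frac{(a-\varepsilon)^2}{L^2},\qquad p_{13}=\frac{1-g^2}4,$$

and an admissible road which, for $|x|\le L$, has the boundaries

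$$\alpha(x)=-L+(g+\gamma)(x-a),\qquad\beta(x)=L+(g-\gamma)(x+a).$$

At the reference positions all three distances equal $L$. Vehicles 1 and 3 are on the boundaries, and vehicle 2 is inside the road. Any other vehicles start beyond $x=L+\lambda$, with arbitrary weights. They do not affect the first three while these remain in $|x|<L$.

*One vehicle always has $z_i\le0$.* Put $c_{ij}=x_j-x_i+p_{ij}g_i(y_j-y_i)$ and $N_{ij}=-V_{ij}'(d_{ij})/d_{ij}\ge0$. Then $z_i=\sum_j\kappa_{ij}N_{ij}c_{ij}$. At the reference positions with $\gamma=\varepsilon=0$,

$$c_{12}=c_{23}=gL\Big(\frac12-\frac{g^2}4\Big)>0,\qquad c_{31}=\frac{gL(1+g^2)}2>0,\qquad c_{ji}=-c_{ij}.$$

Take indices modulo 3. By (5.10), for small $\gamma,\varepsilon$ and nearby positions,

$$c_{i,i+1}>0>c_{i,i-1},\qquad\prod_i\kappa_{i,i-1}|c_{i,i-1}|>\prod_i\kappa_{i,i+1}c_{i,i+1}.\tag{5.11}$$

If all three $z_i$ were positive, we would have

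$$\kappa_{i,i+1}N_{i,i+1}c_{i,i+1}>\kappa_{i,i-1}N_{i,i-1}|c_{i,i-1}|\ge0\qquad(i=1,2,3).$$

Multiplying these inequalities and cancelling $N_{12}N_{23}N_{31}>0$ contradicts (5.11).

*The three vehicles are trapped.* We use a weighted sum of the constraints, as in stress certificates for jammed packings [14]:

$$\Psi=\frac12\sum_{i<j\le3}\omega_{ij}(d_{ij}^2-L^2)+\omega_0\big(y_1-\alpha(x_1)\big)+\omega_0\big(\beta(x_3)-y_3\big).$$

Here $\omega_{12}=1/p_{12}$ and $\omega_{23}=1/p_{23}$. The weight $\omega_{13}$ is the value of $\omega_{12}c_{12}/c_{31}$ at the reference positions with $\gamma=\varepsilon=0$, and $\omega_0=L(1+2\omega_{13}p_{13})$.

The function $\Psi$ is positive on $\Omega$. At the reference positions $\Psi=0$ and $\partial\Psi/\partial y_i=0$ for $i=1,2,3$. Furthermore,

$$\frac{\partial\Psi}{\partial x_2}=\frac{a-\varepsilon}{p_{23}}-\frac{a+\varepsilon}{p_{12}}<0\quad\text{if }\varepsilon>0,\qquad\frac{\partial\Psi}{\partial x_1}=\frac{\partial\Psi}{\partial x_3}=-\gamma\omega_0\quad\text{if }\varepsilon=0.$$

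Fix a small $\gamma>0$, and then $\varepsilon>0$ so small that all three $x$-derivatives are negative. Recall that $|\dot y_i|\le\dot x_i\tan\varphi$. There are then $c>0$ and a ball $\mathcal U\subset\mathbb R^6$ about the reference positions on which $|x_i|<L$, (5.11) holds, and

$$\dot\Psi\le-c(\dot x_1+\dot x_2+\dot x_3).\tag{5.12}$$

The total displacement within $\mathcal U$ is thus at most $\Psi(0)/(c\cos\varphi)$. A solution that starts close enough to the reference positions never leaves $\mathcal U$.

Such initial positions exist in $\Omega$, because the gradients of the five constraints in $\Psi$ are linearly independent at the reference positions. Indeed, the $(x_2,y_2)$-gradients of $d_{12}^2$ and $d_{23}^2$ have non-zero second components, while their combination in $\Psi$ is a non-zero multiple of $(1,0)$. They are therefore independent, and neither occurs in a vanishing combination. Differentiating along the lower boundary at vehicle 1 excludes $d_{13}^2$, since $c_{13}\ne0$. The two boundary constraints involve different vehicles.

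*The vehicles cannot all slow down.* Fix $v_0\in(0,v_{\max})$ and take $v_i(0)>v_0$. Define the $C^1$ functions

$$E_i^-=\frac{\min(e_i,0)^2}{2v_i(v_{\max}-v_i)}.$$

If $e_i<0$, then $|e_i|\le f_i$ and $v_i<v_i^*/\cos\varphi<v_{\max}$. Hence $E_i^-(0)$ is bounded uniformly over these initial states, and (5.1) gives $\dot E_i^-\le M$. So $E_i^-\le C$ for $t\le1$, with $C$ independent of the initial positions.

A vehicle with $z_i\le0$ has $f_i=v_i^*$. It therefore satisfies either $\dot x_i\ge v_i^*/2$, or $e_i<-v_i^*/2$ and hence $v_i\ge(v_i^*)^2/(8Cv_{\max})$. It follows that $\dot x_1+\dot x_2+\dot x_3\ge c_1$ for $t\le1$, with a uniform constant $c_1>0$.

By (5.12), $0<\Psi(t)\le\Psi(0)-cc_1t$ for as long as the solution exists and $t\le1$. The initial states considered above with $\Psi(0)<cc_1$ form a non-empty open set. Their solutions cease to exist before time 1, and so they collide by Lemma 2. □

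## 6. Conclusions

For similar ellipses with non-increasing inter-vehicle potentials, the quantity $\rho(\rho+2)p\tan^2\varphi$ decides whether the safety theorem of [1] tolerates unequal gains. Below 1, all positive gains are safe. Above 1, an arbitrarily small mismatch causes a collision for a suitable fleet, corridors and potentials. When the metric weights are unrestricted, the constant gains that are always safe are exactly those that can be made symmetric by rescaling.

The case of equality in (3.6) is not treated here. We also leave open whether Theorem 2 holds for larger angles when the boundary potentials are required to increase towards the boundaries.
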